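\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\title{\bf Selecting Nodal Attributes and Their Interactions in Linear Time in Random Networks with Unequal Nodal Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many networks each node carries a list of attributes from a very large vocabulary, and its tendency to send or receive edges depends nonlinearly on a few of them. Finding these attributes contains the junta problem, for which all known algorithms need time $p^{\Omega(d)}$ with $p$ attributes and interactions of order $d$. We show that this barrier disappears when nodes differ in \emph{activity}, the fraction of their attribute profile that they express. For Poisson networks with $n$ nodes, we give an algorithm that runs in time linear in $np$, selects no irrelevant attribute, and finds every sufficiently strong interaction of any fixed order. It needs no heredity condition, and the attributes in a profile may be arbitrarily dependent. For count attributes, $p\ge n$ and average degree $D\gtrsim\log n$, the squared strength it requires is of order
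\[
\frac{\log p}{n}+\frac1D\sqrt{\frac{\log p}{n}} .
\]
Every procedure needs the first term. Every procedure running in time $p^{o(d)}$ needs the second, under the standard conjecture on sparse noisy parities. The resulting computational gap closes at $D\asymp\sqrt{n/\log p}$. Continuous attributes with H\"older compositional effects are handled by a bounded number of low-dimensional regressions. A second reduction shows that the variation in activity is needed.
\end{abstract}

\section{Introduction}

The nodes of a social or economic network differ in how many connections they make and attract. Analysts want to know which recorded attributes account for these differences, and which attributes matter only in combination. In an author-citation network, for instance, two keywords may attract citations jointly although neither does alone.

Statistical network models usually let covariates enter linearly (Yan et al., 2019; Stein and Leng, 2021). Xing and Yu (2026) removed this restriction. Their NetworkNet model has Poisson edge counts, with expansiveness and popularity given by unknown sparse functions of the nodal attributes. They fit these functions with the LassoNet architecture of Lemhadri et al.\ (2021) and bound the estimation error. Their theorems do not say which attributes are selected or how long the fit takes to compute, and they list interactions among attributes as an open problem.

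The main obstacle is computation. Their largest network has $57{,}927$ keywords and hence more than $10^{13}$ keyword triples. Selection in nonparametric regression is statistically well understood (Comminges and Dalalyan, 2012; Dalalyan et al., 2014), but the general procedures enumerate subsets of variables. No essentially better method is known even for a noiseless function of $d$ out of $p$ uniform bits. This is the junta problem (Mossel et al., 2004; Valiant, 2015). We therefore ask:

\medskip
\emph{Can arbitrary interactions among dependent nodal attributes be selected at the cost of marginal screening, and how strong must they be?}
\medskip

Earlier work avoids enumeration by restricting either the function or the design. In statistics, heredity conditions require an interaction to come with main effects (Bien et al., 2013; Hao and Zhang, 2014). Methods without heredity mostly concern pairs and need conditions on the design or strong signals (Kong et al., 2017; Thanei et al., 2018). In learning theory, Andoni et al.\ (2014) learn sparse polynomials of independent uniform or Gaussian real coordinates. Kalai et al.\ (2009) and Chandrasekaran and Klivans (2025) perturb the parameter of every coordinate of a product law or Markov random field at random. Medvedev et al.\ (2026) let the learner choose the training distribution.

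The closest result is that of Arpe and Mossel (2010). They learn a Boolean function of $d$ bits in time polynomial in $p$ from noiseless examples at $d$ different biases, where the bits of each example are independent and identically distributed. Their method looks for bits that are correlated with the label. This fails for dependent attributes, since irrelevant ones are then correlated with the label too. It also fails for real-valued functions such as $(x_1-x_2)(x_3-x_4)$, which is uncorrelated with every bit at every bias.

Our starting point is a feature of keyword data. Authors publish different amounts, so they express different fractions of their interests. We show that weighting nodes by this one number isolates the interactions of any chosen order. When the weights are applied to squared residuals, the resulting score vanishes on irrelevant attributes however strongly they are correlated with relevant ones. The network supplies what is needed to estimate a square without bias, because the edges of a node split into two independent measurements of its heterogeneity.

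We make three contributions. First, we give a selection algorithm with running time linear in $np$, for interactions of any fixed order among binary, count or continuous attributes (Theorems \ref{main} and \ref{poly}). It assumes no heredity, irrepresentable or restricted eigenvalue condition. Second, we show that its signal requirement for count attributes has the optimal order at every network density above $\log n$ (Theorems \ref{stat} and \ref{comp}). In dense networks it matches exhaustive search, and in sparse networks any improvement would give a fast algorithm for noisy parities. Third, we show that the sample size must grow as the spread of activity shrinks, unless juntas are easy (Theorem \ref{spread}).

Three ideas are borrowed. That expectations are polynomials in a common bias is the basis of Arpe and Mossel (2010). Squaring the response and growing a monomial one variable at a time is due to Andoni et al.\ (2014). Extrapolating in a nuisance level goes back at least to Cook and Stefanski (1994).

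Section 2 presents the model, the algorithms and their guarantees. Section 3 gives the lower bounds, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

\section{Methods}

\subsection{Notation}

A \emph{token} is a pair $(j,z)$ of an attribute label $j\in[p]$ and a mark $z$ in a measurable space. A \emph{bag} $x$ is a finite multiset of tokens. Repeated tokens are treated as distinct when we form sub-bags $v\subseteq x$. All functions are measurable and defined on a set $\mathcal X$ of bags that is closed under taking sub-bags, and in which no label occurs more than $K$ times. Without marks, a bag is a vector of counts. With $K=1$ and marks in $(0,1]$, it is a vector in $[0,1]^p$ whose zeros are the absent attributes.

The \emph{pattern} $\kappa(x)\in\{0,\dots,K\}^p$ counts the labels in $x$. The order of a pattern is $|\kappa|=\sum_j\kappa_j$, and $\nu\le\kappa$ is meant coordinatewise. Put
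\[
S_\kappa g(x)=\sum_{v\subseteq x:\ \kappa(v)=\kappa}g(v),\qquad
b_\kappa(x)=S_\kappa 1(x)=\prod_j\binom{\kappa(x)_j}{\kappa_j}\le K^{|\kappa|}.
\]
As $b_\nu$ depends only on the pattern of its argument, we also write $b_\nu(\kappa)$. By M\"obius inversion, every function $f$ has a unique expansion
\begin{equation}\label{mob}
f(x)=\sum_{v\subseteq x}f^\circ(v)=\sum_\kappa S_\kappa f^\circ(x),\qquad
f^\circ(v)=\sum_{u\subseteq v}(-1)^{|v|-|u|}f(u).
\end{equation}
We call $S_\kappa f^\circ$ the \emph{interaction} with pattern $\kappa$. Main effects are the case $|\kappa|=1$. The \emph{order} of $f$ is the largest $|v|$ with $f^\circ(v)\ne0$. For binary attributes, \eqref{mob} is the expansion of $f$ in monomials.

For the nodal bags $X_1,\dots,X_n$, write $P_nG=n^{-1}\sum_iG(X_i)$ and $\bar PG=n^{-1}\sum_i\E G(X_i)$. We also use $P_n$ for averages of other quantities indexed by $i$. Define a measure $\pi_\kappa$ and two norms by
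\[
\int g\,d\pi_\kappa=\bar PS_\kappa g,\qquad \|g\|_\kappa^2=\int g^2d\pi_\kappa,\qquad \|g\|_{\kappa,n}^2=P_nS_\kappa(g^2).
\]
Throughout, $n,p\ge2$ and $L=\log(np)$.

\subsection{Weighting by Activity}

Given the bags, the edge counts are independent with
\begin{equation}\label{model}
A_{ij}\sim\mathrm{Poisson}\Big(\frac Dn\exp\{\alpha(X_i)+\beta(X_j)\}\Big),\qquad i\ne j .
\end{equation}
This is the model of Xing and Yu (2026), with their scaling constant absorbed into $\alpha$ and $\beta$ and a known factor $D$ giving the order of the average degree. We state everything for the expansiveness $\alpha$. Transposing the network gives the same results for the popularity $\beta$.

\begin{assumption}[Sparse interactions]\label{A1}
We have $|\alpha|,|\beta|\le B$, and $\alpha$ has order at most $d$. The set $\cT$ of nonzero patterns on which $\alpha^\circ$ does not vanish identically has at most $s$ elements.
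\end{assumption}

The \emph{strength} of $\kappa\in\cT$ is $\sigma_\kappa=\|\alpha^\circ\|_\kappa$. For binary attributes, $\sigma_\kappa^2$ is the squared coefficient of the monomial times the frequency with which its attributes occur together. Any bounded function of $r$ attributes satisfies Assumption \ref{A1} with $d=rK$ and $s=(K+1)^r$.

\begin{assumption}[Unequal activity]\label{A2}
The bags are independent. There are numbers $\phi_{il}\ge0$ with $n^{-1}\sum_i\phi_{il}=1$ such that, for all bounded $g$ and all $|\kappa|\le3d$,
\[
\E S_\kappa g(X_i)=\phi_{i,|\kappa|}\int g\,d\pi_\kappa .
\]
There are known weights $w_{ik}$, with $|w_{ik}|\le W$, such that
\begin{equation}\label{dual}
n^{-1}\sum_iw_{ik}\phi_{il}=\mathbf 1\{k=l\},\qquad 0\le k\le d,\quad 0\le l\le3d .
\end{equation}
\end{assumption}

Note that \eqref{dual} forces $W\ge1$. The measures $\pi_\kappa$, which describe the dependence among attributes, are unknown and unrestricted.

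\begin{example}[Exposure]\label{ex1}
The nodes have independent latent profiles $Z_i\in\mathcal X$ with a common, arbitrary law. Node $i$ expresses each token of $Z_i$ independently with a known probability $t_i$, its activity. Then $\phi_{il}\propto t_i^l$.
\end{example}

\begin{example}[Topic models]\label{ex2}
The nodes have independent exchangeable sequences of $\bar m$ tokens with a common, arbitrary law. The bag $X_i$ consists of the first $m_i$ tokens, where the lengths are fixed or independent of the sequences. Then $\phi_{il}\propto\binom{m_i}{l}$, and the activity $t_i=m_i/\bar m$ is read from the data. Latent Dirichlet allocation (Blei et al., 2003) has this form. Conditioning a sequence to have at most $K$ copies of each label preserves exchangeability.
\end{example}

In both examples the weights are computed from the activities alone.

\begin{lemma}\label{weights}
In Example \ref{ex1} or \ref{ex2}, cut an interval of length $\eta$ in $[0,1]$ into $6d+1$ equal pieces. If each piece contains at least $\rho n/(6d+1)$ of the $t_i$, then Assumption \ref{A2} holds with $W\le7d\rho^{-1}(26/\eta)^{3d}$.
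\end{lemma}

To see why the weights help, take binary attributes in Example \ref{ex1}. Write $x_T=\prod_{j\in T}x_j$, and let $R=\sum_{|T|\ge k}c_Tx_T$ be a residual with no terms of order below $k$. For any set $V$ of at most $k$ attributes,
\[
\E[x_VR^2\mid t]=t^k\sum_{T\supseteq V,\ |T|=k}c_T^2\,\mathbb P(T\subseteq Z)+\text{higher powers of }t .
\]
The weights extract the coefficient of $t^k$. It is a sum of nonnegative terms, so nothing cancels. It is zero unless $V$ lies inside a true interaction, so correlated attributes do not enter. An interaction can therefore be found one attribute at a time.

Marked tokens require a class of functions in which to fit each interaction.

\begin{assumption}[Working classes]\label{A3}
For each pattern $\nu$ with $|\nu|\le d$ we are given a finite class $\cG_\nu$ of functions bounded by $2B$, with $\log|\cG_\nu|\le H$. For each constant $a\in[-B,B]$, some $g\in\cG_\nu$ satisfies $\|g-\alpha-a\|_\nu\le\epsilon$.
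\end{assumption}

Without marks, we take the constants in $[-2B,2B]\cap n^{-1}\mathbb Z$. Then Assumption \ref{A3} always holds, with $H=\log(4Bn+1)$ and $\epsilon=K^{d/2}/n$. Finally, set
\[
M=\max\{s+1,(2K)^d\},\qquad \delta^2=\epsilon^2+W^2\frac{H+L}{n},\qquad
\Delta=\delta^2+\frac WD\sqrt{\frac Ln}.
\]
Constants $C,C_0,C_1$ depend only on $B$, and $C$ may change from line to line.

\subsection{Algorithms}

We first turn the network into two responses per node. Split the out-degree $\sum_{j\ne i}A_{ij}$ into counts $N_i$ and $N_i'$ by tossing a fair coin for each unit. With $\psi$ the digamma function, let $Y_i$ be $\psi(N_i+1)-\log(D/2)$ clipped to $[-2B-2,2B+2]$. Define $Y_i'$ in the same way from $N_i'$. Below, ties are broken by a fixed rule.

\begin{algo}[Fitting and testing a pattern $\kappa$]\label{fit}
\mbox{}
\begin{enumerate}
\item For each $\nu\le\kappa$, compute the least squares fit
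\[
\hat g_\nu=\arg\min_{g\in\cG_\nu}\sum_i\ \sum_{v\subseteq X_i:\ \kappa(v)=\nu}\{w_{i,|\nu|}Y_i-g(v)\}^2 .
\]
\item For bags $v$ with pattern $\kappa$, put $\hat c_\kappa(v)=\sum_{u\subseteq v}(-1)^{|v|-|u|}\hat g_{\kappa(u)}(u)$.
\item Accept $\kappa$ if $\|\hat c_\kappa\|_{\kappa,n}>M^{C_1}\delta$.
\end{enumerate}
\end{algo}

There are of order $p^d$ patterns. The next algorithm decides which few to test.

\begin{algo}[Search]\label{search}
Start from $\hat\cT=\emptyset$.
\begin{enumerate}
\item Put $h=\hat c_0+\sum_{\kappa\in\hat\cT}S_\kappa\hat c_\kappa$, and define the scores
\[
\hat Q_k(\nu)=n^{-1}\sum_iw_{ik}\,b_\nu(X_i)\{Y_i-h(X_i)\}\{Y_i'-h(X_i)\}.
\]
\item For each $k=1,\dots,d$, start from the list $\{0\}$ and repeat the following $k$ times. Form all patterns obtained by adding one label to a member of the list. Replace the list by the $2^ds$ such patterns with the largest $\hat Q_k$, or by all of them if there are fewer.
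\item Apply Algorithm \ref{fit} to every pattern in the $d$ final lists, and add the accepted ones to $\hat\cT$.
\item If $\hat\cT$ has grown and $|\hat\cT|\le s$, return to Step 1. Otherwise output $\hat\cT$ and $\hat\alpha=h$.
\end{enumerate}
\end{algo}

There are at most $s+1$ rounds. Since $b_{\nu+\mathbf e_j}(x)=b_\nu(x)\{\kappa(x)_j-\nu_j\}/(\nu_j+1)$, one matrix-vector product scores all extensions of $\nu$. Given the degrees and weights, the total cost is thus $M^Cnp$ operations together with $M^C$ regressions, each on at most $d$ marks. Without marks each regression is a rounded average, and the whole algorithm runs in time $M^Cnp$.

\subsection{Theoretical Results}

Model \eqref{model} identifies $\alpha$ up to a constant, so we estimate $f=\alpha+a$ with $a=\log\bar Pe^\beta$. Let $x^{-j}$ be the bag $x$ without its tokens of label $j$. The importance of attribute $j$ is $I_j=\bar P\{\alpha(x)-\alpha(x^{-j})\}^2$. We say that $j$ is \emph{selected} if it occurs in a pattern of $\hat\cT$.

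\begin{theorem}\label{main}
There are constants $C_0,C_1,C$ with the following property. Under Assumptions \ref{A1}--\ref{A3} and $D\ge C_0\log n$, with probability at least $1-1/n$:
\begin{enumerate}
\item[(a)] $\hat\cT\subseteq\cT$. In particular, $\alpha$ depends on every selected attribute.
\item[(b)] $\hat\cT$ contains every $\kappa\in\cT$ with $\sigma_\kappa^2>M^{Cd}\Delta$, and every attribute with $I_j>M^{Cd}\Delta$ is selected.
\item[(c)] Both $\bar P(\hat\alpha-f)^2$ and $P_n(\hat\alpha-f)^2$ are at most $M^{Cd}\Delta$.
\end{enumerate}
\end{theorem}

Theorem \ref{main} allows any number of the $s$ interactions to be too weak to detect. If none is weak, the factor $M^{Cd}$ improves to a fixed power of $M$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the smallest and largest strengths in $\cT$.

\begin{theorem}\label{poly}
Under the conditions of Theorem \ref{main}, suppose that
\[
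\sigma_{\min}^2>M^C(\sigma_{\max}\delta+\Delta).
\]
Then, with probability at least $1-1/n$, we have $\hat\cT=\cT$ and $\bar P(\hat\alpha-f)^2\le M^C\delta^2$.
\end{theorem}

Thus for bounded counts and well-spread activities, $s$ may grow as a small power of $n$ and $d$ as a small multiple of $\log n$. We next specialize Theorem \ref{main} to the two attribute types considered by Xing and Yu (2026).

\begin{corollary}[Counts]\label{counts}
Suppose that there are no marks, that $d,s,K,W$ are bounded, and that $p\ge n$. Then Algorithm \ref{search} runs in time $O(np)$, and Theorem \ref{main} holds with
\begin{equation}\label{rate}
M^{Cd}\Delta=O\Big(\frac{\log p}{n}+\frac1D\sqrt{\frac{\log p}{n}}\Big).
\end{equation}
\end{corollary}

For continuous attributes, let $\alpha=e_J\circ\dots\circ e_1$ be a H\"older compositional function on $[0,1]^p$ (Schmidt-Hieber, 2020). Each coordinate of $e_u$ depends on at most $s_u$ arguments and has bounded $\gamma_u$-H\"older norm. The depth, these parameters and the compact ranges of the layers are fixed. Put $\tilde\gamma_u=\gamma_u\prod_{v>u}(\gamma_v\wedge1)$, and let $(\tilde\gamma,\tilde s)$ be the pair $(\tilde\gamma_u,s_u)$ with the smallest ratio $\tilde\gamma_u/s_u$.

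\begin{corollary}[Compositional heterogeneity]\label{holder}
Let $K=1$, $d=\prod_us_u$ and $s=2^d$, and let $W$ be bounded. The classes $\cG_\nu$ can be chosen so that Theorem \ref{main} holds for every such $\alpha$ with
\[
M^{Cd}\Delta=O\Big(n^{-2\tilde\gamma/(2\tilde\gamma+\tilde s)}+\frac Ln+\frac1D\sqrt{\frac Ln}\Big).
\]
The number of regressions is bounded independently of $n$ and $p$.
\end{corollary}

\begin{remark}
The first term is the square of the rate in Theorem 1 of Xing and Yu (2026), without its logarithm. Under our design assumption it holds out of sample as well, and it comes with selection. The cost of the low-dimensional regressions is not bounded in Corollary \ref{holder}, but it can be removed at the price of a slower rate. Indeed $\alpha$ is H\"older with exponent $\gamma_0=\prod_u(\gamma_u\wedge1)$. Take for $\cG_\nu$ the histograms with side $n^{-1/(2\gamma_0+d)}$ and values in the grid above. The total time is then $O(np)$, and the first term becomes $n^{-2\gamma_0/(2\gamma_0+d)}\log n$.
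\end{remark}

\section{Statistical and Computational Limits}

We now show that both terms of \eqref{rate} are needed. All lower bounds use binary attributes from Example \ref{ex1}, with $\beta=0$ and $|\alpha|\le1$. The activities are arbitrary known numbers in $[1/4,3/4]$, so they may be as well spread as Lemma \ref{weights} requires.

\begin{theorem}[Statistical limit]\label{stat}
\mbox{}
\begin{enumerate}
\item[(a)] Under the conditions of Theorem \ref{main}, apply Algorithm \ref{fit} to all nonzero patterns of order at most $d$. If $\sigma_{\min}^2>M^C\delta^2$, this recovers $\cT$ with probability at least $1-1/n$.
\item[(b)] Let $9\le p\le e^{4n}$ and $D>0$. There is a profile law under which each function $\alpha=x_j$ has squared strength at least $\log p/(16n)$, and every procedure fails to recover $\cT$ with probability at least $1/2$ for some $j$.
\end{enumerate}
\end{theorem}

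In the \emph{noisy $d$-parity problem} on $p'$ bits, an example is a uniform $v\in\{\pm1\}^{p'}$ with label $y=\prod_{j\in S}v_j$, flipped independently with probability $1/4$. The task is to find the set $S$, which has size $d$. In the \emph{$k$-junta problem}, the label is an unknown $\{0,1\}$-valued function of at most $k$ coordinates of $v$, and the task is to find the relevant coordinates. These problems are conjectured to need time $p'^{\,\Omega(d)}$ and $p'^{\,\Omega(k)}$. This is a theorem for statistical query algorithms (Blum et al., 1994), and the best known algorithms have running times of this form (Valiant, 2015).

In the next two theorems every profile contains all $p$ labels, and drawing a random variable from a standard distribution costs one operation.

\begin{theorem}[Computational limit]\label{comp}
For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $2d\le p\le e^n$ and $D\ge1$. Suppose that an algorithm with running time $\mathsf T$ recovers $\cT$ with probability at least $3/4$ whenever $\alpha$ has order $d$, $|\cT|\le2^d$ and
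\[
\sigma_{\min}^2\ge\frac{c\,4^{-d}}{D}\sqrt{\frac{\log p}{n}} .
\]
Then the noisy $d$-parity problem on $\lfloor p/2\rfloor$ bits can be solved with probability at least $2/3$ in time $O\{p^\varepsilon(\mathsf T+np+n^2)\}$.
\end{theorem}

Consider the setting of Corollary \ref{counts}. By Theorem \ref{stat}, the statistical threshold for the squared strength has order $\log p/n$. Under the parity conjecture, Theorem \ref{comp} shows that algorithms with running time $p^{o(d)}$ have threshold \eqref{rate}, which linear time already attains. There are two regimes.
\begin{enumerate}
\item[(i)] If $D\gtrsim\sqrt{n/\log p}$, Algorithm \ref{search} is minimax optimal for selection, up to a constant.
\item[(ii)] If $\log n\lesssim D\ll\sqrt{n/\log p}$, fast algorithms lose a factor of order $D^{-1}\sqrt{n/\log p}$.
\end{enumerate}
The boundary lies in a realistic range. The largest network studied by Xing and Yu (2026) has $n=14{,}347$ and $p=57{,}927$. This gives $\sqrt{n/\log p}\approx36$, against a reported average degree of $44$.

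Our last result concerns the spread of the activities. It holds for strong signals and at any network density.

\begin{theorem}[Necessity of unequal activity]\label{spread}
Let $d=km\le p$ for positive integers $k,m$, and let $|2t_i-1|\le\eta\le1/2$ for all $i$. Assume $nk\eta^m\le1/12$. Suppose that an algorithm with running time $\mathsf T$ recovers $\cT$ with probability at least $3/4$ for every $\{0,1\}$-valued function $\alpha$ of at most $d$ attributes. Then the $k$-junta problem on $\lfloor p/m\rfloor$ bits can be solved with probability at least $2/3$ in expected time $O(\mathsf T+np+n^2)$.
\end{theorem}

These functions have integer coefficients, so all their strengths are at least $2^{-d}$. By Theorem \ref{poly} and Lemma \ref{weights}, $n\ge(C/\eta)^{Cd}L$ nodes with evenly spread activities suffice for them. By Theorem \ref{spread}, an algorithm that is faster than solving $k$-juntas needs $n\ge\eta^{-d/k}/(12k)$. Under the junta conjecture, the exponent of $1/\eta$ must therefore grow linearly in $d$. When $\eta=0$, the full $d$-junta problem returns.

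\section{Conclusion and Discussion}

Differences in activity are usually treated as a nuisance and normalized away. We have shown that they make nonlinear attribute selection tractable. They give access to the interactions one order at a time, whatever the dependence among the attributes. The density of the network then determines whether this speed has a statistical cost.

The results have limits. Activity must be unrelated to the profile, in the sense of Assumption \ref{A2}. Some such condition is needed, because otherwise the profile law could vary with $t$ so as to make the observed attributes uniform bits. The constants are exponential in $d$ and have not been optimized, and we report no numerical experiments. The computational lower bounds are reductions, so their consequences depend on the stated conjectures. They establish optimality for count attributes with bounded $d$ and $s$, and we make no optimality claim for Corollary \ref{holder}. We do not know whether the factor $M^{Cd}$ in Theorem \ref{main} can be reduced to $M^C$ when weak interactions are present.

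\appendix
\section*{Supplementary Materials}
\renewcommand{\thesubsection}{S\arabic{subsection}}

We write $x\preceq y$ for $x\le M^Cy$. As $M\ge2$, this absorbs constants that depend on $B$. A pattern of order at most $d$ has at most $2^d\le M$ sub-patterns, and there are at most $(p+1)^d$ such patterns. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(S_\kappa g)^2\le M\,S_\kappa(g^2),\qquad|\kappa|\le d .
\end{equation}

\subsection{Proof of Lemma \ref{weights}}

Put $q_l(t)=t^l$ in Example \ref{ex1}, and $q_l(t)=\prod_{r=0}^{l-1}(t-r/\bar m)$ in Example \ref{ex2}. There are at least $3d+1$ distinct activities. So $\bar q_l=n^{-1}\sum_iq_l(t_i)\in(0,1]$ for $l\le3d$, and $\bar m\ge3d$ in Example \ref{ex2}. The first part of Assumption \ref{A2} holds with $\phi_{il}=q_l(t_i)/\bar q_l$, by independent thinning or by exchangeability.

Form $n_0=\lceil\rho n/(6d+1)\rceil$ disjoint groups of nodes. Each group has one node in each of the $3d+1$ odd-numbered pieces. Its activities $\tau_0<\dots<\tau_{3d}$ satisfy $|\tau_r-\tau_{r'}|\ge|r-r'|\eta/(6d+1)$. Let $\ell_r$ be the Lagrange polynomials of these points, and expand $\ell_r=\sum_k\theta_{rk}q_k$. From $q_l=\sum_rq_l(\tau_r)\ell_r$ we get $\sum_r\theta_{rk}q_l(\tau_r)=\mathbf 1\{k=l\}$.

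The coefficient $\theta_{rk}$ is a divided difference of $\ell_r$ of order $k$ at points of $[0,1]$, possibly coincident. Hence
\[
|\theta_{rk}|\le\max_{[0,1]}\frac{|\ell_r^{(k)}|}{k!}\le\binom{3d}{k}\frac{\{(6d+1)/\eta\}^{3d}}{r!\,(3d-r)!}
\le\frac{\{4(6d+1)/\eta\}^{3d}}{(3d)!}\le(26/\eta)^{3d}.
\]
Give the $r$th node of each group the weight $(n/n_0)\bar q_k\theta_{rk}$, and give all other nodes weight zero. Then \eqref{dual} holds with the stated bound. \qed

\subsection{Isolating one order}

Define $\Lambda_k[G]=n^{-1}\sum_iw_{ik}\E G(X_i)$. If $G$ is bounded and has order at most $3d$, then \eqref{mob} and Assumption \ref{A2} give
\begin{equation}\label{filter}
\Lambda_k[G]=\sum_{|\kappa|=k}\int G^\circ d\pi_\kappa .
\end{equation}
Since $\bar PG$ is the same sum over all orders, $G^\circ\ge0$ implies $0\le\Lambda_k[G]\le\bar PG$. Expanding each factor in \eqref{mob} and using uniqueness gives the product rule
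\begin{equation}\label{prod}
(G_1\cdots G_r)^\circ(v)=\sum_{v_1\cup\dots\cup v_r=v}G_1^\circ(v_1)\cdots G_r^\circ(v_r).
\end{equation}
In particular, the order of a product is at most the sum of the orders.

Let $|\nu|=k\le d$, and apply \eqref{prod} to $S_\nu g\cdot f$ at a bag $v$ of size $k$. The first factor forces $v_1=v$, and the sum over $v_2\subseteq v$ is $f(v)$. Therefore
\begin{equation}\label{linear}
\Lambda_k[f\,S_\nu g]=\int fg\,d\pi_\nu .
\end{equation}

\begin{lemma}\label{score}
Let $R=\sum_{\kappa\in\cT\cup\{0\}}S_\kappa R_\kappa$ with bounded $R_\kappa$, and put $\omega_k=\max_{|\kappa|\le k}\|R_\kappa\|_\kappa$. Let $1\le k\le d$, $|\nu|\le k$ and $Q_k(\nu)=\Lambda_k[b_\nu R^2]$.
\begin{enumerate}
\item[(a)] If $\nu\le\kappa^*$ for some $\kappa^*\in\cT$ of order $k$, then $Q_k(\nu)\ge\frac12\|R_{\kappa^*}\|_{\kappa^*}^2-3M^6\omega_{k-1}^2$.
\item[(b)] If there is no such $\kappa^*$, then $|Q_k(\nu)|\le M^4\omega_{k-1}^2$.
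\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_<=\sum_{|\kappa|<k}S_\kappa R_\kappa$ and $\tilde R=\sum_{|\kappa|<k}S_\kappa|R_\kappa|$. The function $b_\nu R^2$ has order at most $3d$, so \eqref{filter} applies. Evaluate \eqref{prod} at a bag $v$ of size $k$. Terms of $R$ of order above $k$ do not contribute. A term of order $k$ contributes only through $v$ itself. In that case the sub-bags of the other factors range freely over the sub-bags of $v$. Hence
\begin{equation}\label{key}
Q_k(\nu)=\sum_{\kappa\in\cT,\ |\kappa|=k}b_\nu(\kappa)\int(R_\kappa^2+2R_\kappa R_<)\,d\pi_\kappa+\Lambda_k[b_\nu R_<^2].
\end{equation}

By \eqref{cs}, $\bar P\tilde R^2\le M^3\omega_{k-1}^2$. By \eqref{prod}, $|(b_\nu R_<^2)^\circ|\le(b_\nu\tilde R^2)^\circ$. It follows that
\[
|\Lambda_k[b_\nu R_<^2]|\le\Lambda_k[b_\nu\tilde R^2]\le\bar P(b_\nu\tilde R^2)\le M^4\omega_{k-1}^2 .
\]
This proves (b), because $b_\nu(\kappa)=0$ unless $\nu\le\kappa$.

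For $v\subseteq x$ we have $|R_<(v)|\le\tilde R(x)$. So $\|R_<\|_\kappa^2\le\bar P(b_\kappa\tilde R^2)\le M^4\omega_{k-1}^2$, and each integral in \eqref{key} is at least $\frac12\|R_\kappa\|_\kappa^2-2M^4\omega_{k-1}^2$. The sum has at most $M$ terms, $0\le b_\nu(\kappa)\le M$, and $b_\nu(\kappa^*)\ge1$. This proves (a).
\end{proof}

\subsection{Concentration}

\begin{lemma}\label{resp}
If $C_0$ is large enough, then $Y_i=f(X_i)+\zeta_i+\xi_i$ and $Y_i'=f(X_i)+\zeta_i+\xi_i'$, with the following properties. Given the bags, the $2n$ variables $\xi_i,\xi_i'$ are independent and centered, with sub-Gaussian norm at most $C/\sqrt D$. The $\zeta_i$ are functions of the bags, and $\max_i|\zeta_i|\le C\sqrt{L/n}$ with probability at least $1-1/(2n)$.
\end{lemma}

\begin{proof}
Given the bags, the $N_i$ and $N_i'$ are independent Poisson variables with means
\[
\mu_i=\frac{D}{2n}e^{\alpha(X_i)}\sum_{j\ne i}e^{\beta(X_j)} .
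\]
Here $\log(2\mu_i/D)\in[-2B-\log2,2B]$, so $\mu_i\asymp D$, and we may assume $\mu_i\ge2$. Let $\xi_i$ and $\xi_i'$ be the conditionally centered responses. This defines $\zeta_i$.

For $N\ge1$ we have $\log N\le\psi(N+1)\le\log(N+1)$. So there is no clipping when $|N_i-\mu_i|\le\mu_i/2$, and in all cases
\[
|Y_i-\log(2\mu_i/D)|\le C\min\{1,(|N_i-\mu_i|+1)/\mu_i\}.
\]
The Poisson bound $\mathbb P(|N_i-\mu_i|>z\mu_i)\le2e^{-\mu_iz^2/4}$, valid for $0<z\le1$, gives the sub-Gaussian norm.

Let $\gamma_E$ be Euler's constant. From $\psi(N+1)+\gamma_E=\int_0^1\{1-(1-z)^N\}z^{-1}dz$, we get for $N\sim\mathrm{Poisson}(\mu)$ that
\[
\E\psi(N+1)=\int_0^1\frac{1-e^{-\mu z}}{z}\,dz-\gamma_E=\log\mu+\int_\mu^\infty\frac{e^{-z}}{z}\,dz .
\]
By Cauchy--Schwarz and the Poisson bound, clipping changes the mean by at most $CDe^{-D/C}$. For large $C_0$, the conditional mean of $Y_i$ is therefore within $C/n$ of $\alpha(X_i)+\log\{n^{-1}\sum_{j\ne i}e^{\beta(X_j)}\}$. Apply Hoeffding's inequality to $P_ne^\beta$, and note that dropping one term changes this average by at most $C/n$. The logarithm is then within $C\sqrt{L/n}$ of $a$ for all $i$, with the stated probability.
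\end{proof}

For $|\kappa|\le d$, let $\mathcal D_\kappa$ be the following finite family of functions on bags with pattern $\kappa$. It contains $f^\circ$ and the functions $g-f$ for $g\in\cG_\kappa$. It also contains $c$ and $f^\circ-c$ for every function $c$ that Step 2 of Algorithm \ref{fit} can form from the working classes. This family is nonrandom, its members are bounded by $4BM$, and $\log|\mathcal D_\kappa|\le MH+2$.

\begin{lemma}\label{good}
With probability at least $1-1/n$, the following holds simultaneously for all $k\le d$, all patterns $\nu,\kappa,\kappa'$ of order at most $d$, and all $g\in\mathcal D_\kappa$, $g'\in\mathcal D_{\kappa'}$. Write $U=S_\kappa g$ and $U'=S_{\kappa'}g'$. Each of the quantities
\begin{gather}
\|g\|_{\kappa,n}^2-\|g\|_\kappa^2,\qquad (P_n-\bar P)S_\kappa(gf),\label{e1}\\
P_n[w_kUf]-\Lambda_k[Uf],\qquad P_n[w_kb_\nu UU']-\Lambda_k[b_\nu UU'],\label{e2}\\
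P_n[w_kb_\nu U\zeta],\qquad P_n[w_kb_\nu U\xi],\qquad P_n[w_kb_\nu U\xi']\label{e3}
\end{gather}
is $\preceq\|g\|_\kappa\delta+\delta^2$ in absolute value. Moreover,
\begin{equation}\label{e4}
|P_n[w_kb_\nu(\zeta+\xi)(\zeta+\xi')]|\preceq\Delta .
\end{equation}
\end{lemma}

\begin{proof}
The logarithm of the number of choices of $(k,\nu,\kappa,g,\kappa',g')$ is $\preceq H+L$. Each quantity in \eqref{e1} and \eqref{e2} is a centered average of the $G(X_i)$, with deterministic weights bounded by $W$. In each case $|G|\preceq1$, and $\bar PG^2\preceq\|g\|_\kappa^2$ by \eqref{cs}. Bernstein's inequality and a union bound show that the deviations are
\[
\preceq W\|g\|_\kappa\sqrt{(H+L)/n}+W(H+L)/n\le\|g\|_\kappa\delta+\delta^2 .
\]
The first bound in \eqref{e1} implies
\begin{equation}\label{norms}
\|g\|_{\kappa,n}\preceq\|g\|_\kappa+\delta,\qquad\|g\|_\kappa\preceq\|g\|_{\kappa,n}+\delta .
\end{equation}
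With \eqref{cs}, this gives $(P_nU^2)^{1/2}\preceq\|g\|_\kappa+\delta$.

Now condition on bags for which these bounds and the bound on $\zeta$ hold. The first term in \eqref{e3} is $\preceq W\sqrt{L/n}\,(P_nU^2)^{1/2}$ by Cauchy--Schwarz. The other two are $\preceq W\sqrt{(H+L)/n}\,(P_nU^2)^{1/2}$ by the tail bound for sub-Gaussian sums and a union bound.

For \eqref{e4}, the union is only over $(k,\nu)$, and the logarithm of the number of choices is $\preceq L$. The terms containing $\zeta$ are $\preceq WL/n\le\delta^2$, by the same two arguments. The products $\xi_i\xi_i'$ are independent and centered, with sub-exponential norm at most $C/D$. Bernstein's inequality for such variables gives
\[
|P_n[w_kb_\nu\xi\xi']|\preceq WD^{-1}\big(\sqrt{L/n}+L/n\big)\preceq\Delta .
\]
Choosing the constants large makes the total failure probability at most $1/n$.
\end{proof}

\subsection{Proofs of Theorems \ref{main}, \ref{poly} and \ref{stat}(a)}

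We work on the event of Lemma \ref{good}. The rest of the argument is deterministic.

\medskip\noindent\emph{Step 1: the fits.} Fix $\nu$ with $|\nu|=k\le d$, and write $\bar g=g-f$ for $g\in\cG_\nu$. Up to a term that does not depend on $g$, the criterion in Algorithm \ref{fit} divided by $n$ equals
\[
\|\bar g\|_{\nu,n}^2+2P_nS_\nu(\bar gf)-2P_n[w_k(f+\zeta+\xi)S_\nu\bar g].
\]
By \eqref{linear} and \eqref{e1}--\eqref{e3}, this differs from $\|\bar g\|_\nu^2$ by $\preceq\|\bar g\|_\nu\delta+\delta^2$. Comparing the minimizer with the approximant in Assumption \ref{A3} gives $\|\hat g_\nu-f\|_\nu^2\preceq\|\hat g_\nu-f\|_\nu\delta+\delta^2$. Hence $\|\hat g_\nu-f\|_\nu\preceq\delta$.

Each sub-bag $u$ of a bag $x$ lies in at most $b_\kappa(x)\le M$ sub-bags with pattern $\kappa$. So \eqref{mob} and Cauchy--Schwarz give, for every $|\kappa|\le d$,
\begin{equation}\label{coef}
\|\hat c_\kappa-f^\circ\|_\kappa^2\le M^2\sum_{\nu\le\kappa}\|\hat g_\nu-f\|_\nu^2\preceq\delta^2 .
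\end{equation}

\medskip\noindent\emph{Step 2: the test.} On nonempty bags, $f^\circ=\alpha^\circ$. If $\kappa\ne0$ and $\kappa\notin\cT$, then \eqref{coef} and \eqref{norms} give $\|\hat c_\kappa\|_{\kappa,n}\le M^{C_1}\delta$ for some constant $C_1$. We use this constant in Algorithm \ref{fit}. Then only patterns in $\cT$ are accepted, which proves Theorem \ref{main}(a). Conversely, if $\kappa\in\cT$ is tested and rejected, the same two bounds give $\sigma_\kappa\preceq\delta$. This proves Theorem \ref{stat}(a).

\medskip\noindent\emph{Step 3: the search.} As $\hat\cT\subseteq\cT$, the algorithm ends with a round in which nothing is added. In that round,
\[
R=f-h=\sum_{\kappa\in\cT\cup\{0\}}S_\kappa R_\kappa,\qquad
R_\kappa=\begin{cases}f^\circ-\hat c_\kappa,&\kappa\in\hat\cT\cup\{0\},\\ f^\circ,&\text{otherwise.}\end{cases}
\]
Each $R_\kappa$ belongs to $\mathcal D_\kappa$. Define $\omega_k$ and $Q_k$ as in Lemma \ref{score}, and put $\omega=\omega_d$. We have $Y-h=R+\zeta+\xi$ and $Y'-h=R+\zeta+\xi'$. Expanding their product and using \eqref{e2}--\eqref{e4} gives
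\begin{equation}\label{unif}
\max_{k,\nu}|\hat Q_k(\nu)-Q_k(\nu)|\preceq\omega\delta+\Delta .
\end{equation}
We claim that every $\kappa^*\in\cT$ of order $k$ satisfies
\begin{equation}\label{rec}
\|R_{\kappa^*}\|_{\kappa^*}^2\preceq\omega_{k-1}^2+\omega\delta+\Delta .
\end{equation}
If $\kappa^*\in\hat\cT$, this follows from \eqref{coef}. If $\kappa^*$ is tested and rejected, it follows from Step 2.

It remains to show that $\kappa^*$ is tested whenever \eqref{rec} fails with a sufficiently large power of $M$. Call $\nu$ \emph{genuine} if it lies below some pattern of order $k$ in $\cT$. There are at most $2^ds$ genuine patterns. By Lemma \ref{score} and \eqref{unif}, every $\nu\le\kappa^*$ has a strictly larger score $\hat Q_k$ than every pattern of order at most $k$ that is not genuine. So a sub-pattern of $\kappa^*$ that is a candidate in Step 2 of Algorithm \ref{search} is always kept. The initial list contains the sub-pattern $0$. By induction, the list after $l$ extensions contains a sub-pattern of $\kappa^*$ of order $l$. The final list thus contains $\kappa^*$, and \eqref{rec} is proved.

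\medskip\noindent\emph{Step 4: Theorem \ref{main}.} By \eqref{coef} and \eqref{rec}, we have $\omega_0^2\preceq\delta^2$ and $\omega_k^2\le M^C(\omega_{k-1}^2+\omega\delta+\Delta)$. Iterating gives $\omega^2\le M^{Cd}(\omega\delta+\Delta)$. Since $\delta^2\le\Delta$, it follows that $\omega^2\le M^{Cd}\Delta$ with a larger $C$.

A missed pattern has $\sigma_\kappa=\|R_\kappa\|_\kappa\le\omega$, which proves the first part of (b). Next, $\alpha(x)-\alpha(x^{-j})$ is the sum of the interactions with $\kappa_j>0$. If $j$ is not selected, all of these are missed, and \eqref{cs} gives $I_j\le M^3\omega^2$. Finally, \eqref{cs} and \eqref{norms} give $\bar PR^2\le M^3\omega^2$ and $P_nR^2\preceq\omega^2+\delta^2$. This proves (c).

\medskip\noindent\emph{Step 5: Theorem \ref{poly}.} Suppose some pattern is missed, and let $\kappa^*$ be a missed pattern of least order $k$. By \eqref{coef}, $\omega_{k-1}\preceq\delta$ and $\omega\preceq\sigma_{\max}+\delta$. Then \eqref{rec} gives $\sigma_{\min}^2\preceq\sigma_{\max}\delta+\Delta$, which contradicts the hypothesis when its constant is large. So $\hat\cT=\cT$. It follows that $\omega\preceq\delta$ and $\bar PR^2\preceq\delta^2$. \qed

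\subsection{Proofs of the corollaries}

Corollary \ref{counts} follows by inserting $H=\log(4Bn+1)$ and $\epsilon=K^{d/2}/n$ into $\Delta$.

For Corollary \ref{holder}, at most $d$ component functions in each layer, and at most $d$ attributes, affect the output. So Assumption \ref{A1} holds. On bags with pattern $\nu$, each argument of the first layer is either zero or one of the $|\nu|$ marks. The number of possible wirings is therefore bounded.

A bounded $\gamma$-H\"older ball on a cube in $\mathbb R^r$ has a sup-norm $z$-net of log-size $O(z^{-r/\gamma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Replace each component in layer $u$ by an element of such a net with $z=\epsilon^{\gamma_u/\tilde\gamma_u}$, clipped to the range of the layer. The later layers are together H\"older with exponent $\tilde\gamma_u/\gamma_u$. Replacing the layers one at a time, starting from the first, therefore changes the output by $O(\epsilon)$.

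Add an $\epsilon$-grid of constants and clip to $[-2B,2B]$. This gives Assumption \ref{A3} with error $O(\epsilon)$ and $H=O(\epsilon^{-\tilde s/\tilde\gamma})$. Now take $\epsilon=n^{-\tilde\gamma/(2\tilde\gamma+\tilde s)}$. \qed

\subsection{Proof of Theorem \ref{stat}(b)}

Let a profile contain all labels with probability $q=\log p/(4n)$, and let it be empty otherwise. Then $\alpha=x_j$ has squared strength $q\,n^{-1}\sum_it_i\ge q/4$. Draw $j$ uniformly from $[p]$. The bags are independent of $j$. Given the bags, the network depends on $j$ only through the bits $(X_{ij})_{i\le n}$, and these vanish at nodes with empty bags. The mutual information between $j$ and the data is therefore at most $nq\log2$. By Fano's inequality, the error probability is at least
\[
1-\frac{\log2}{4}-\frac{\log2}{\log p}\ge\frac12 . \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{comp}}

Put $\tau^2=cD^{-1}\sqrt{\log p/n}$, so that $\tau^2\le D\tau^2\le c$. We take $c\le1/400$. For the unknown set $S$, let
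\[
\chi(x)=\prod_{j\in S}(x_{2j-1}-x_{2j})\in\{-1,0,1\},\qquad\alpha=\tau\chi .
\]
This function has $2^d$ interactions, each with squared strength at least $4^{-d}\tau^2$. So the algorithm recovers $\cT$, and hence $S$, with probability at least $3/4$ under model \eqref{model}.

\medskip\noindent\emph{Simulation.} We build node $i$ from one parity example $(v,y)$. Draw $p$ independent Bernoulli$(t_i)$ bits. Whenever the bits in positions $2j-1$ and $2j$ differ, order them so that their difference is $v_j$. This is von Neumann's pairing device, and the resulting $X_i$ has the correct law. If the two bits agree, then $v_j$ remains uniform given $X_i$. Hence $\E(y\mid X_i)=\chi(X_i)/2$, and each value of $y$ has conditional probability at least $1/4$. Draw the entries of row $i$ as independent Poisson variables with mean $(D/n)(1+2\tau y)$.

\medskip\noindent\emph{Divergence.} Fix $X_i$, and put $D'=D(n-1)/n$. In both the true and the simulated model, a row given its sum is uniform multinomial. It therefore suffices to compare the row sums. The true sum is Poisson with mean $\mu=D'e^{\tau\chi}$. The simulated sum is Poisson with random mean $\mu+V$, where $V=D'(2\tau y+1-e^{\tau\chi})$. The variable $V$ has the sign of $y$, and
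\[
|\E V|\le D\tau^2,\qquad|V|\le4\tau D'\le\mu/2,\qquad V^2/\mu\le17D\tau^2\le1 .
\]
The likelihood ratio of the simulated law to the true law is $\varrho(N)=\E_V[(1+V/\mu)^Ne^{-V}]$. Let $V'$ be an independent copy of $V$. For $N\sim\mathrm{Poisson}(\mu)$, the bound $e^z\le1+z+z^2$ on $[-1,1]$ gives
\[
\E\{\varrho(N)-1\}^2=\E e^{VV'/\mu}-1\le\frac{(\E V)^2}{\mu}+\Big(\frac{\E V^2}{\mu}\Big)^2\le CD^2\tau^4 .
\]
For each $N$, keep only a value of $y$ for which $V(N-\mu)\ge0$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
\[
\varrho(N)\ge\tfrac14(1+V/\mu)^\mu e^{-V}\ge\tfrac14e^{-V^2/\mu}\ge1/(4e).
\]
The Kullback--Leibler divergence of the true row from the simulated row is at most $\E\{(\varrho-1)^2/\varrho\}$, and hence at most $CD^2\tau^4$. Rows are independent given the bags in both models. The divergence for the whole data set is thus at most $CnD^2\tau^4=Cc^2\log p$, with $C$ an absolute constant.

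\medskip\noindent\emph{Repetition.} For any event $E$ and laws $P,Q$, we have $\mathrm{KL}(P\|Q)\ge P(E)\log\{1/Q(E)\}-\log2$. So on simulated data the algorithm returns $S$ with probability at least
\[
\exp\{-\tfrac43(Cc^2\log p+\log2)\}\ge p^{-\varepsilon}/3,
\]
provided $c$ is small enough. Run it $O(p^\varepsilon)$ times on fresh examples, stopping each run at time $\mathsf T$. Output the candidate that agrees best with $O(\log p)$ further examples. The true parity agrees with a label with probability $3/4$, and every other parity with probability $1/2$. Hoeffding's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{spread}}

Divide the attributes into $\lfloor p/m\rfloor$ blocks of size $m$, leaving any remainder aside. Let $z_j(x)$ be the product of $1-2x_l$ over the attributes $l$ in block $j$. For the unknown junta $g$, put $\alpha(x)=g(z(x))$. This is a $\{0,1\}$-valued function of at most $d$ attributes. The attributes that occur in $\cT$ are exactly those in the blocks relevant to $g$.

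At node $i$, the $z_j$ are independent signs with mean $\theta_i=(1-2t_i)^m$, and $|\theta_i|\le\eta^m$. Given an example $(v,g(v))$, set each $z_j$ independently to $\mathrm{sign}(\theta_i)$ with probability $|\theta_i|$, and to $v_j$ otherwise. These signs have the correct law. Draw each block from its Bernoulli$(t_i)$ law conditioned on its sign. Rejection sampling does this in at most four trials on average. Draw the remaining attributes independently, and generate row $i$ with Poisson means $(D/n)e^{g(v)}$.

The bags have exactly the required law. With probability at least $1-nk\eta^m\ge11/12$, no relevant coordinate is overwritten at any node, so that $g(v)=\alpha(X_i)$ for all $i$. The simulated data are therefore within total variation distance $1/12$ of model \eqref{model}. The algorithm succeeds on them with probability at least $3/4-1/12=2/3$. \qed

\section*{References}
{\small
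\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andoni, A., Panigrahy, R., Valiant, G. and Zhang, L. (2014). Learning sparse polynomial functions. \emph{Proc.\ SODA}.
\item Arpe, J. and Mossel, E. (2010). Application of a generalization of Russo's formula to learning from multiple random oracles. \emph{Combin.\ Probab.\ Comput.} 19. Preprint arXiv:0804.3817.
\item Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. \emph{Ann.\ Statist.} 41.
\item Blei, D., Ng, A. and Jordan, M. (2003). Latent Dirichlet allocation. \emph{J.\ Mach.\ Learn.\ Res.} 3.
\item Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{Proc.\ STOC}.
\item Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. arXiv preprint.
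\item Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann.\ Statist.} 40.
\item Cook, J. and Stefanski, L. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J.\ Amer.\ Statist.\ Assoc.} 89.
\item Dalalyan, A., Ingster, Y. and Tsybakov, A. (2014). Statistical inference in compound functional models. \emph{Probab.\ Theory Related Fields} 158.
\item Hao, N. and Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. \emph{J.\ Amer.\ Statist.\ Assoc.} 109.
\item Kalai, A., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. \emph{Proc.\ FOCS}.
\item Kong, Y., Li, D., Fan, Y. and Lv, J. (2017). Interaction pursuit in high-dimensional multi-response regression via distance correlation. \emph{Ann.\ Statist.} 45.
\item Lemhadri, I., Ruan, F., Abraham, L. and Tibshirani, R. (2021). LassoNet: a neural network with feature sparsity. \emph{J.\ Mach.\ Learn.\ Res.} 22.
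\item Medvedev, M., Attias, I., Cornacchia, E., Misiakiewicz, T., Vardi, G. and Srebro, N. (2026). Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907.
\item Mossel, E., O'Donnell, R. and Servedio, R. (2004). Learning functions of $k$ relevant variables. \emph{J.\ Comput.\ System Sci.} 69.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann.\ Statist.} 48.
\item Stein, S. and Leng, C. (2021). An annotated graph model with differential degree heterogeneity for directed networks. arXiv:2108.09504.
\item Thanei, G.-A., Meinshausen, N. and Shah, R. (2018). The xyz algorithm for fast interaction search in high-dimensional data. \emph{J.\ Mach.\ Learn.\ Res.} 19.
\item Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J.\ ACM} 62.
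\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Xing, Z. and Yu, X. (2026). NetworkNet: a deep neural network approach for random networks with sparse nodal attributes and complex nodal heterogeneity. arXiv:2604.11673.
\item Yan, T., Jiang, B., Fienberg, S. and Leng, C. (2019). Statistical inference in a directed network model with covariates. \emph{J.\ Amer.\ Statist.\ Assoc.} 114.
\end{list}}

\end{document}
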